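# Tuning-Free Policy Optimization for Constrained MDPs at the Misspecification Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning with a simulator in a $\gamma$-discounted constrained Markov decision process (CMDP). Our only structural assumption is that the action-value functions of memoryless policies lie within $\varepsilon_b$ of the span of $d$ known features. With $H=1/(1-\gamma)$, no query-efficient planner can guarantee an error much below $\sqrt d H\varepsilon_b$. The best published planner that reaches this limit uses $\tilde O(d^2H^6/\varepsilon^2)$ queries for accuracy $\varepsilon$, even without constraints. We give a polynomial-time planner with error $\varepsilon+O(\sqrt dH\varepsilon_b)$ that uses

$$\tilde O\left(\frac{dH^3}{\varepsilon^2}+d^6|\mathcal A|H^3\right)$$

queries. The error floor and the leading term are both optimal up to logarithms, and the horizon dependence is the tabular one for every $\varepsilon\le1$. For CMDPs we also obtain zero constraint violation with an optimal leading term and an optimal floor, knowing neither $\varepsilon_b$ nor the Slater constant. The key step is a structural theorem: uniformly random actions, started from a coreset, cover a near-optimal policy.

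## 1 Introduction

Constrained MDPs (Altman, 1999) model agents that must earn reward while meeting a long-run requirement. Jain et al. (2022) sought CMDP algorithms that need no tuning and tolerate imperfect features. They assumed that every policy's action-values are $\varepsilon_b$-close to linear, and combined coin-betting with fresh rollouts at each iteration. Their method uses order $\varepsilon^{-4}$ queries, and misspecification enters both its reward gap and its constraint violation.

Subsequent work divides into two groups. The first keeps this assumption. Without constraints, Weisz et al. (2022) attain the optimal floor $\tilde O(\sqrt dH\varepsilon_b)$ with $\tilde O(d^2H^6/\varepsilon^2)$ queries. Their lower bound scales as $H^3$, and they leave the horizon dependence open. With constraints, Tian et al. (2024) obtain an $\varepsilon^{-3}$ rate.

The second group obtains better rates by assuming that the transitions are linear. Kitamura et al. (2023) prove an $\tilde O(d^2H^3/\varepsilon^2)$ bound for linear MDPs when $\varepsilon\le1/H$. For linear CMDPs, Liu et al. (2025) prove $\tilde O(d^2H^4/\varepsilon^2)$ with a small violation and $\tilde O(d^2H^6/(\zeta^2\varepsilon^2))$ with none, where $\zeta$ is the Slater constant.

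There is a reason for this divide. Rollouts are robust to misspecification, but their analysis asks for action-values to accuracy $\varepsilon/H$, and one such estimate already costs $H^5/\varepsilon^2$ queries. One-step backups are cheaper, but under our assumption they need not be even approximately linear.

**CONTRIBUTIONS:** *We show that robustness to misspecification, freedom from tuning and the tabular rate can be had together.*

**Coverage Framework:** In Section 3, we prove that some $O(\sqrt dH\varepsilon_b)$-optimal policy has occupancy at most $6d|\mathcal A|H$ times that of the uniformly random policy, when the start distribution includes the coreset's successors (Theorem 3.1).

**Instantiating the Framework:** In Section 4, we estimate Bellman residuals on a large pool of randomly explored pairs, while paying for precise measurements only about $d$ times.

**Optimal Rate at the Optimal Floor:** In Section 5, we obtain the bound in the abstract (Theorem 5.1) and its constrained versions (Corollary 5.2).

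**Lower Bounds:** In Section 6, we show that the leading terms and floors cannot be improved. In particular, the misspecification term in the reward gap of Jain et al. (2022) is unavoidable without knowledge of $\varepsilon_b$, whereas the one in their violation can be removed.

## 2 Problem Formulation

A CMDP has a countable state set $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a kernel $P$, rewards $r,c:\mathcal S\times\mathcal A\to[0,1]$, a threshold $b\ge0$ and an initial distribution $\rho$. We write $z=(s,a)$ and $q(s,\pi)=\sum_a\pi(a|s)q(s,a)$. For a measure $x$, we write $x(q)$ for the integral of $q$.

Let $\pi^*$ maximize $V_r^\pi(\rho)$ subject to $V_c^\pi(\rho)\ge b$, which we assume is feasible. Let $\zeta=\max_\pi V_c^\pi(\rho)-b$. The optimality gap and constraint violation of $\pi$ are

$$\mathtt{OG}=V_r^{\pi^*}(\rho)-V_r^\pi(\rho),\qquad \mathtt{CV}=[b-V_c^\pi(\rho)]_+ .$$

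A query either samples $\rho$, or takes any $z$ and returns $r(z)$, $c(z)$ and $s'\sim P(\cdot|z)$. The notation $\tilde O$ hides polylogarithmic factors in $d,|\mathcal A|,H,1/\varepsilon,1/\zeta$ and $1/\delta$. Running time counts real arithmetic operations and feature evaluations.

**Assumption 2.1** (Jain et al., 2022). *For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and every memoryless policy $\pi$, both $Q_r^\pi$ and $Q_c^\pi$ are within $\varepsilon_b$, in the maximum norm, of a function $\phi^\top\theta$.*

As in that paper, we are given a Kiefer–Wolfowitz coreset. After a change of basis, this is a distribution $\omega$ on a set $\mathcal C$ of at most $d^2$ pairs such that $\omega(\phi\phi^\top)=I$ and $\|\phi(z)\|\le\sqrt d$ for all $z$.

Put $\mathrm{Fit}(q)=\omega(\phi q)$. Then $\mathrm{Fit}(\phi^\top\theta)=\theta$ and $\|\mathrm{Fit}(q)\|\le\max_{\mathcal C}|q|$. Consequently, if $q$ is within $\xi$ of the span of the features,

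$$\|q-\phi^\top\mathrm{Fit}(q)\|_\infty\le2\sqrt d\,\xi,\qquad\text{and}\qquad \|q\|_\infty\le d\,\omega(q)+2\sqrt d\,\xi\quad\text{if }q\ge0. \tag{1}$$

Let $\nu=\frac12(\rho+\omega P)$. Let $x^\pi$ be the discounted occupancy measure of $\pi$ started from $\nu$; it has total mass $H$. For any reward and any bounded $V$, telescoping gives

$$V^\pi(\nu)-V(\nu)=\sum_z x^\pi(z)\,[r(z)+\gamma PV(z)-V(s)]. \tag{2}$$

## 3 Coverage Framework

Fix nonempty sets $A(s)\subseteq\mathcal A$ of *allowed* actions. Let $u$ be the policy that is uniform on them, and let $\kappa=6d|\mathcal A|H$. The following result is proved in Appendix A.

**Theorem 3.1.** *Under Assumption 2.1, for every policy $\pi$ that uses only allowed actions, there is a memoryless policy $\pi^\circ$ such that $x^{\pi^\circ}\le\kappa\,x^u$ pointwise and*

$$V_r^{\pi^\circ}(\nu)\ge V_r^\pi(\nu)-16\sqrt dH\varepsilon_b,\qquad V_c^{\pi^\circ}(\nu)\ge V_c^\pi(\nu)-16\sqrt dH\varepsilon_b .$$

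The proof charges a small toll for each deviation from $u$. The optimal value of the tolled problem is the true value of a memoryless policy, and it stays one under suitable perturbations. The assumption then forces rollouts from the coreset to reach the states where deviating is worthwhile.

We build on Weisz et al. (2023), who showed in the finite-horizon setting that transitions become approximately linear after skipping states where all actions have similar values. The device of realizing a lowered value by mixing actions also appears in Zheng (2026). Those arguments proceed layer by layer, which is unavailable for memoryless policies in a discounted problem. Tkachuk et al. (2024) and Zheng (2026) assume coverage, whereas Theorem 3.1 derives it.

To use the theorem, we need to (i) estimate Bellman residuals on pairs drawn from $x^u$, and (ii) optimize a policy against critics whose residuals are small there.

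## 4 Instantiating the framework

This section treats a single reward $r$, with unconstrained optimal values $V^*$ and $Q^*$. We proceed in epochs, as in variance-reduced value iteration (Sidford et al., 2018). An epoch has a target $e\in(0,H]$ and sets

$$\eta=32de,\qquad \tau=\frac{e}{1000H},\qquad B=34\sqrt d\,\eta,\qquad J=\lceil\log_2(B/\tau)\rceil .$$

It receives a vector $w_0$ with $\|w_0\|\le H$ and a memoryless policy $\pi_0$. We call the epoch *valid* if

$$\sqrt d\,\varepsilon_b\le\tau,\qquad\|\phi^\top w_0-Q^*\|_\infty\le\eta,\qquad\|V^{\pi_0}-V^*\|_\infty\le10\eta. \tag{3}$$

The allowed actions at $s$ are those with $\phi(s,a)^\top w_0\ge\max_{a'}\phi(s,a')^\top w_0-2\eta$. In a valid epoch they include every optimal action, and each satisfies $Q^*(s,a)\ge V^*(s)-4\eta$.

Let $\Theta$ be the ball of radius $3\eta$ around $w_0$. Let $\Pi$ be the class of log-linear policies on the allowed actions, with parameter norm at most the largest that update (6) below can produce. Define

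$$V_{\pi,\theta}(s)=\phi(s,\pi)^\top\theta,\qquad \mathcal E_{\pi,\theta}=r+\gamma PV_{\pi,\theta}-\phi^\top\theta .$$

With $V_0=V_{\pi_0,w_0}$ and $\mathcal E_0=\mathcal E_{\pi_0,w_0}$, we have

$$\mathcal E_{\pi,\theta}=\mathcal E_0+\gamma P(V_{\pi,\theta}-V_0)-\phi^\top(\theta-w_0). \tag{4}$$

### 4.1 Estimating the residuals

The middle term of (4) has a small range, so it is cheap to estimate. The term $\mathcal E_0$ is expensive, and it need not be linear in $\phi$. It is, however, nearly linear in

$$\psi(z)=\phi(z)-\gamma\,\mathbb E_{s'\sim P(\cdot|z)}\,\phi(s',\pi_0),$$

which is itself cheap to estimate.

**Pool.** For each level $j=0,\dots,J$, draw $n_j=\tilde O(d\kappa2^j)$ pairs from $x^u/H$, by running $u$ for a geometric time. At each pair of level $j$, draw

$$m_j=\tilde O\big(dB^2/(4^j\tau^2)+H\big)$$

next states. Appendix B fixes the logarithmic factors. The levels follow the work-investment idea of Levin (1987): rare residuals matter only when they are large, and large ones are cheap to detect.

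The next states give an empirical kernel $\hat P$, a plug-in estimate $\hat\psi$, and an estimate $\hat\sigma$ of

$$\sigma(z)=\Big(1+\frac{\gamma^2\,\mathrm{Var}_{P(\cdot|z)}V_0}{H+\eta^2}\Big)^{1/2}.$$

A pair of level $j$ receives the tolerance $\ell(z)=\tau(\hat\sigma(z)+2^j)$. We also draw $m_0$ states from $\nu$, and let $\hat J(\pi,\theta)$ be the average of $V_{\pi,\theta}-V_0$ over them.

**Regression.** We adapt the variance-weighted design of Kitamura et al. (2023) to the vectors $v_z=\hat\psi(z)/\ell(z)$. Compute a distribution $\chi$ on the pool such that

$$v_z^\top\chi(vv^\top)^\dagger v_z\le2d$$

for all pool pairs, with every $v_z$ in the range of $\chi(vv^\top)$. Such a design is computable in polynomial time (Todd, 2016).

Let $N=\tilde O(d(H+\eta^2)/\tau^2)+\sum_jn_j$. At each pool pair, take $\lceil N\chi(z)\rceil$ fresh samples of $Y=r(z)+\gamma V_0(s')-\phi(z)^\top w_0$. Regress $Y/\ell(z)$ on $v_z$ by least squares to obtain $\hat\Delta$. Finally, define $\hat{\mathcal E}_{\pi,\theta}$ by (4), with $\hat\psi^\top\hat\Delta$ in place of $\mathcal E_0$ and $\hat P$ in place of $P$.

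**Lemma 4.1.** *In a valid epoch, with probability $1-\delta$, the following hold for all pool pairs and all $(\pi,\theta)\in\Pi\times\Theta$:*

$$\sigma\le\hat\sigma\le2\sigma,\qquad|\hat{\mathcal E}_{\pi,\theta}-\mathcal E_{\pi,\theta}|\le11\ell,\qquad|\hat J(\pi,\theta)-V_{\pi,\theta}(\nu)+V_0(\nu)|\le\tau .$$

### 4.2 Optimizing the policy

Call $\theta\in\Theta$ *feasible for $\pi$* if $\hat{\mathcal E}_{\pi,\theta}\le14\ell$ on the whole pool. These inequalities are linear in $\theta$.

**Lemma 4.2.** *In a valid epoch, with probability $1-2\delta$, the conclusions of Lemma 4.1 hold and*$$x^{\pi^\circ}(\mathcal E_{\pi,\theta})\le936H\tau$$

*whenever $\pi\in\Pi$, $\theta$ is feasible for $\pi$, and $x^{\pi^\circ}\le\kappa x^u$.*

We now run Politex (Abbasi-Yadkori et al., 2019) with a pessimistic critic, following Xie et al. (2021) and Zanette et al. (2021). Let $T=\lceil(B/\tau)^2\ln|\mathcal A|\rceil$ and $\pi_1=u$. For $t=1,\dots,T$, set

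$$\theta_t\in\arg\min\{\hat J(\pi_t,\theta):\theta\text{ feasible for }\pi_t\}, \tag{5}$$

$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\Big(B^{-1}\sqrt{8\ln|\mathcal A|/T}\;\phi(s,a)^\top\theta_t\Big). \tag{6}$$

It suffices to solve the convex program (5) to objective accuracy $\tau$. These iterations make no queries.

The epoch returns the policy $\hat\pi=\pi_t$ with the largest $\hat J(\pi_t,\theta_t)$. It also returns $\hat w=\mathrm{Fit}(\hat q)$, where $\hat q\in[0,H]^{\mathcal C}$ is a rollout estimate of $Q^{\hat\pi}$ with accuracy $\eta/(8\sqrt d)$.

**Lemma 4.3.** *An epoch uses $\tilde O(dH^3/e^2+d^6|\mathcal A|H^3)$ queries. If it is valid, then with probability $1-3\delta$,*

$$V^*(\nu)-V^{\hat\pi}(\nu)\le e,\qquad\|\phi^\top\hat w-Q^*\|_\infty\le\eta/2,\qquad\|V^{\hat\pi}-V^*\|_\infty\le5\eta .$$

The three lemmas are proved in Appendix B.

## 5 Putting everything together

### 5.1 Algorithm

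**Algorithm 1: Plan$(r,\varepsilon)$**

1. Set $w_0=0$ and let $\pi_0$ be uniform.
2. Run epochs with $e=H,H/2,\dots$, ending with the first $e\le\varepsilon/4$. Each epoch's output is the next one's input. Stop early if (5) is infeasible.
3. Estimate the value at $\rho$ of the initial policy and of every output to accuracy $\varepsilon/4$. Return the best.

For constraints we bisect on a normalized multiplier. The rewards $r_\lambda=(1-\lambda)r+\lambda c$, with $\lambda\in[0,1]$, inherit Assumption 2.1. To *probe* $\lambda$ is to compute $\pi_\lambda=\text{Plan}(r_\lambda,e)$ and an $e$-accurate estimate $\hat C_\lambda$ of $V_c^{\pi_\lambda}(\rho)$.

**Algorithm 2: Search$(e,b')$**

1. Probe $0$ and $1$. If $\hat C_0\ge b'$, return the policy from the probe at $0$, together with $\lambda=0$. Otherwise, if $\hat C_1<b'$, fail.
2. Bisect, maintaining $\hat C_{\lambda_-}<b'\le\hat C_{\lambda_+}$, until $0<\lambda_+-\lambda_-\le e/(2H)$.
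3. Return $\lambda=\lambda_-$ and the mixture of $\pi_{\lambda_-}$ and $\pi_{\lambda_+}$ whose estimated constraint value equals $b'$.

A mixture draws one of its two policies at the start and follows it throughout.

For *relaxed feasibility*, we call Search$(\varepsilon/5,\,b-4\varepsilon/5)$. For *strict feasibility*, we call Search$(e,\,b+e)$ with $e=\varepsilon/4,\varepsilon/8,\dots$, until a call succeeds with $4e\le(1-\lambda)\varepsilon$. No step uses $\varepsilon_b$ or $\zeta$.

### 5.2 Theoretical Guarantee

Let $F=4000\sqrt dH\varepsilon_b$ and $\varepsilon\in(0,H]$. The next two results are proved in Appendix C.

**Theorem 5.1.** *Under Assumption 2.1, with probability $1-\delta$, Algorithm 1 returns a memoryless policy $\hat\pi$ with*

$$V^*(\rho)-V^{\hat\pi}(\rho)\le\varepsilon+F .$$

*It uses $\tilde O(dH^3/\varepsilon^2+d^6|\mathcal A|H^3)$ queries and $\mathrm{poly}(d,|\mathcal A|,H,1/\varepsilon,\log(1/\delta))$ time.*

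**Corollary 5.2.** *Under Assumption 2.1, each of the following holds with probability $1-\delta$.*

*(a) If $F\le\varepsilon/5$, the relaxed procedure achieves $\mathtt{OG}\le\varepsilon$ and $\mathtt{CV}\le\varepsilon$ with the query bound of Theorem 5.1. This holds even when $\zeta=0$.*

*(b) If $\zeta>0$ and $F\le\zeta/2$, the strict procedure achieves*

$$\mathtt{CV}=0,\qquad\mathtt{OG}\le\varepsilon+\frac{6HF}{\zeta},$$

*using $\tilde O\big(dH^5/(\zeta^2\varepsilon^2)+d^6|\mathcal A|H^3\big)$ queries.*

At the misspecification limit $\varepsilon\asymp\sqrt dH\varepsilon_b$, the leading term of Theorem 5.1 is $H/\varepsilon_b^2$. The corresponding bound of Weisz et al. (2022) is $dH^4/\varepsilon_b^2$. Our additive term is dominated once $\varepsilon\le(d^5|\mathcal A|)^{-1/2}$, a threshold that does not depend on the horizon.

The leading terms of Corollary 5.2 improve those of Liu et al. (2025) by a factor $dH$, under a weaker assumption. They match the tabular rates of Vaswani et al. (2022), with $d$ in place of $|\mathcal S||\mathcal A|$.

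The earlier bounds for linear features have the advantage of being independent of $|\mathcal A|$, and Weisz et al. (2022) and Tian et al. (2024) need only local simulator access. The known lower bounds of order $d^2$ place no limit on $|\mathcal A|$, so they do not conflict with our result.

## 6 Lower Bounds

Let $\gamma\ge1/2$ and $d\ge16$. The instances below have two actions and at most $d$ features. Planners may query adaptively and may return history-dependent policies. The proof is in Appendix D.

**Theorem 6.1.**

*(a) Let $\varepsilon_b=0$ and $\varepsilon\le H/384$. Finding an $\varepsilon$-optimal policy with probability $7/8$ requires $\Omega(dH^3/\varepsilon^2)$ queries. For $0<\zeta\le H/8$, achieving $\mathtt{OG}\le\varepsilon$ and $\mathtt{CV}=0$ with that probability requires $\Omega(dH^5/(\zeta^2\varepsilon^2))$ queries.*

*(b) Let $0<\sqrt d\,\varepsilon_b\le1$, let $k$ be an integer with $4\le k\le\min\{H,d/4\}$, and put $F_k=\sqrt dH\varepsilon_b/(9k^{5/2})$. Every planner with at most $2^k/16$ queries loses at least $F_k/2$, with probability $3/4$, on some MDP satisfying Assumption 2.1.*

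*(c) In the setting of (b), let $F_k\le\zeta\le H/8$. Suppose the planner is told neither the misspecification nor the Slater constant, and achieves $\mathtt{CV}\le F_k/12$ with probability $7/8$ whenever the features are exact. Then it has $\mathtt{OG}\ge HF_k/(48\zeta)$, with probability $3/4$, on some CMDP that satisfies Assumption 2.1 and has Slater constant in $[\zeta,2\zeta]$.*

For polynomial query budgets, $k$ can be taken logarithmic, so (b) and (c) match our floors. Parts (a) and (b) adapt known constructions (Azar et al., 2013; Vaswani et al., 2022; Du et al., 2020) to our output model. Part (c) quantifies the cost of not knowing $\varepsilon_b$.

## 7 Conclusion

We showed that approximately linear action-values suffice for the tabular horizon dependence, down to the smallest error the features permit, with or without a constraint. Several limitations remain. We have not shown that the additive term $d^6|\mathcal A|H^3$ is necessary, so the range $\varepsilon\gg1$ and very large action sets stay open. The constrained output mixes two policies, and the constants are far from practical.

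---

# Supplementary material

## Organization of the Appendix

- A: Proof of Theorem 3.1
- B: Proofs for Section 4
- C: Proofs for Section 5
- D: Proof of Theorem 6.1

## A Proof of Theorem 3.1

In Steps 1–3, $r$ denotes any one of the rewards $r_\lambda$. Maxima and minima over actions range over $A(s)$, and $V^*$ is the optimal value with these actions.

We use the following observation.

> **Interval property.** Suppose $V$ is bounded, $Q=r+\gamma PV$, and $\min_aQ(s,a)\le V(s)\le\max_aQ(s,a)$ at every state. Then $Q$ is within $\varepsilon_b$ of the span.

Indeed, mixing two actions at each state gives a memoryless $\pi$ with $V(s)=Q(s,\pi)$. So $Q$ solves the Bellman equation of $\pi$, and $Q=Q^\pi$.

**Step 1: the tolled problem.** Fix a toll $t>8\sqrt d\,\varepsilon_b$. By contraction, there is a unique bounded solution of

$$Q^\circ=r+\gamma PV^\circ,\qquad V^\circ(s)=\max\{Q^\circ(s,u),\ \max_aQ^\circ(s,a)-t\}.$$

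It has the interval property. By (2), $V^\circ(\nu)\ge V^*(\nu)-Ht$. Define

$$f(s)=V^\circ(s)-Q^\circ(s,u)\ge0,\qquad D=\{s:f(s)>0\},$$

and let $a^\circ(s)$ maximize $Q^\circ(s,\cdot)$.

**Step 2: first visits to $D$.** Start from $z$, follow $u$, and let $L\ge1$ be the first time in $D$. For $0\le h\le f$, put $Kh(z)=\mathbb E[\gamma^Lh(s_L)]$, where $L=\infty$ contributes zero. We claim that

$$\|Kh\|_\infty\le t+2d\,\omega(Kh). \tag{7}$$

First suppose $\|Kh\|_\infty\le t$. Let $U=h$ on $D$ and $U(s)=Kh(s,u)$ elsewhere, so that $Kh=\gamma PU$. Set $V'=V^\circ-U$ and $Q'=Q^\circ-Kh=r+\gamma PV'$.

Outside $D$ we have $V'(s)=Q'(s,u)$. On $D$,

$$Q'(s,u)\le V^\circ(s)-f(s)\le V'(s)\le\max_aQ^\circ(s,a)-t\le\max_aQ'(s,a).$$

Thus $Q'$ also has the interval property, and $Kh=Q^\circ-Q'$ is within $2\varepsilon_b$ of the span. By (1),

$$\|Kh\|_\infty\le d\,\omega(Kh)+t/2 .$$

If instead $\|Kh\|_\infty>t$, apply this bound to $th/\|Kh\|_\infty$. Rearranging gives $\|Kh\|_\infty\le2d\,\omega(Kh)$. This proves (7).

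**Step 3: avoiding a penalty.** Let $p\ge0$ be any bounded function of $z$. Write $V_p^\pi$ and $Q_p^\pi$ for its value functions, which need not be close to linear. Put

$$h(s)=\min\{f(s),\,Q_p^u(s,a^\circ(s))\}.$$

Since $u$ is uniform, $h\le|\mathcal A|V_p^u$.

Let $\pi'$ play $a^\circ$ on the set $D'=\{s:Q_p^u(s,a^\circ(s))<f(s)\}$ and follow $u$ elsewhere. Applying (2) to $V^\circ$ and to $V_p^u$ gives

$$V^{\pi'}(\nu)-V^\circ(\nu)\ge-x^{\pi'}(h\mathbf 1_{\mathcal S\setminus D'}),\qquad V_p^{\pi'}(\nu)-V_p^u(\nu)\le x^{\pi'}(h\mathbf 1_{D'}).$$

Because $h$ vanishes outside $D$, we have $\gamma Ph\le Kh$. The flow equation therefore gives

$$x^{\pi'}(h)=\nu(h)+x^{\pi'}(\gamma Ph)\le|\mathcal A|V_p^u(\nu)+H\|Kh\|_\infty .$$

The penalty collected from time $L$ onward is at most the penalty collected from time $1$ onward. Hence

$$\omega(Kh)\le|\mathcal A|V_p^u(\omega P)\le2|\mathcal A|V_p^u(\nu).$$

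Combining these bounds with (7), and using $1+|\mathcal A|+4d|\mathcal A|H\le\kappa$, we obtain

$$x^{\pi'}(r)-x^{\pi'}(p)+\kappa\,x^u(p)\ge V^*(\nu)-2Ht. \tag{8}$$

**Step 4: duality.** The occupancy measures of policies that use allowed actions form a convex set that is compact in $\ell_1$. Each of them belongs to a memoryless policy (Altman, 1999). Consider

$$\Phi(x;\lambda,p)=(x-x^\pi)(r_\lambda)-(x-\kappa x^u)(p).$$

This function is continuous and affine in $x$, and also in $(\lambda,p)$. Letting $t\downarrow8\sqrt d\,\varepsilon_b$ in (8) shows that

$$\inf_{\lambda,p}\max_x\Phi\ge-16\sqrt dH\varepsilon_b .$$

By Sion's minimax theorem, a single $x^\circ$ achieves this bound for all $(\lambda,p)$. Letting $p$ grow at one pair forces $x^\circ\le\kappa x^u$. Taking $p=0$ and $\lambda\in\{0,1\}$ gives the two value inequalities. ∎

## B Proofs for Section 4

In a valid epoch, (3) gives $\|V_0-V^*\|_\infty\le11\eta$ and $\|\mathcal E_0\|_\infty\le12\eta$. On $\Pi\times\Theta$, the definition of the allowed actions gives $\|V_{\pi,\theta}-V_0\|_\infty\le19\sqrt d\,\eta$. By (4), $\|\mathcal E_{\pi,\theta}\|_\infty\le B$.

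The set $\Pi\times\Theta$ has $2d$ parameters. Their ranges, and the Lipschitz constants of $V_{\pi,\theta}$ and $\phi^\top\theta$ in them, are polynomial in $d,H,1/e$ and $\log|\mathcal A|$. So there is a net $\mathcal N\subset\Pi\times\Theta$, with $\ln|\mathcal N|=\tilde O(d)$, that approximates both functions uniformly to within $\tau/4$.

For a large absolute constant $C$, we take

$$n_j=\Big\lceil(J+1)\kappa2^j\ln\frac{(J+1)|\mathcal N|}{\delta}\Big\rceil,\qquad n=\sum_jn_j,\qquad\iota=\ln\frac{Cn}{\delta},$$

$$m_j=\Big\lceil\frac{C(d\iota+\ln|\mathcal N|)B^2}{4^j\tau^2}+CH\iota\Big\rceil,\qquad M=\frac{H+\eta^2}{\tau^2},\qquad N=\lceil100dM\iota\rceil+n .$$

### B.1 Proof of Lemma 4.1

Choose $\theta^0$ with $\|\phi^\top\theta^0-Q^{\pi_0}\|_\infty\le\varepsilon_b$, and let $\Delta=\theta^0-w_0$. Then $\|\phi^\top\Delta\|_\infty\le12\eta$. The Bellman equation of $\pi_0$ gives

$$\|\mathcal E_0-\psi^\top\Delta\|_\infty\le2\varepsilon_b\le2\tau/\sqrt d .$$

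**Pool estimates.** By Hoeffding's inequality and a union bound over the pool and the net, every pair of level $j$ satisfies

$$|(\hat\psi-\psi)^\top\Delta|\le\frac{2^j\tau}{\sqrt d},\qquad\sup_{\Pi\times\Theta}|(\hat P-P)(V_{\pi,\theta}-V_0)|\le2^j\tau. \tag{9}$$

The same argument gives the claim about $\hat J$.

For independent next states $s'$ and $s''$, the variable

$$1+\frac{\gamma^2(V_0(s')-V_0(s''))^2}{2(H+\eta^2)}$$

has mean $\sigma^2\ge1$ and is bounded by $O(H)$. Let $\hat\sigma^2$ be twice its average over disjoint pairs of samples. A multiplicative Chernoff bound gives $\sigma\le\hat\sigma\le2\sigma$.

**Regression.** Condition on these events. At each pool pair, $\mathbb EY=\mathcal E_0$ and

$$\Big|\frac{\mathbb EY}{\ell}-v_z^\top\Delta\Big|\le\frac3{\sqrt d},\qquad\mathrm{Var}\Big(\frac Y\ell\Big)\le M,\qquad\frac{|Y-\mathbb EY|}\ell\le\frac{H+22\eta}\tau\le23M .$$

The last inequality uses $\tau\le1$.

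Index the fresh samples by $i$; there are at most $2N$ of them. Let $\Sigma=\sum_iv_iv_i^\top\succeq N\chi(vv^\top)$. For a pool pair $z$, put $c_i=v_z^\top\Sigma^\dagger v_i$. Then

$$v_z^\top(\hat\Delta-\Delta)=\sum_ic_i\,(Y_i/\ell_i-v_i^\top\Delta).$$

The design guarantee and the Cauchy–Schwarz inequality give

$$\sum_ic_i^2\le\frac{2d}N,\qquad\max_i|c_i|\le\frac{2d}N,\qquad\sum_i|c_i|\le2\sqrt d .$$

The bias of the sum is therefore at most $6$. By Bernstein's inequality, its fluctuation is at most

$$\sqrt{4dM\iota/N}+31\,dM\iota/N\le1,$$

simultaneously over the pool. Hence $|\hat\psi^\top(\hat\Delta-\Delta)|\le7\ell$, and so $|\hat\psi^\top\hat\Delta-\mathcal E_0|\le10\ell$. Adding the second bound in (9) proves the lemma. ∎

### B.2 Proof of Lemma 4.2

Write $x=x^{\pi^\circ}$.

**Total variance.** We follow Azar et al. (2013). The flow equation gives $x(\gamma P(V^*)^2)\le x((V^*)^2)$. Since $0\le\gamma PV^*(z)\le V^*(s)\le H$,

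$$x(\gamma^2\mathrm{Var}\,V^*)\le x\big((V^*)^2-(\gamma PV^*)^2\big)\le2H\,x(V^*-\gamma PV^*)=2HV^*(\nu)\le2H^2 .$$

Also $\mathrm{Var}\,V_0\le2\,\mathrm{Var}\,V^*+242\eta^2$. Therefore $x(\sigma^2)\le243H$, and the Cauchy–Schwarz inequality gives $x(\sigma)\le16H$.

**From the pool to the population.** Let $\mu=x^u/H$ and $p_j=2^{-j}/((J+1)\kappa)$. For each element of $\mathcal N$, with residual $\mathcal E$, consider the set

$$\{z:\mathcal E(z)>51\tau(\sigma(z)+2^j)\}.$$

These sets do not depend on the pool. By the choice of $n_j$, with probability $1-\delta$, each such set of $\mu$-measure above $p_j$ contains a pair of level $j$.

Let $\theta$ be feasible for $\pi$. By Lemma 4.1, on level $j$ we have

$$\mathcal E_{\pi,\theta}\le25\ell\le50\tau(\sigma+2^j).$$

So the set belonging to its neighbor in $\mathcal N$ contains no pair of level $j$. It follows that

$$\mu\{\mathcal E_{\pi,\theta}>52\tau(\sigma+2^j)\}\le p_j\qquad\text{for all }j\le J .$$

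**Summing the levels.** Since $\mathcal E_{\pi,\theta}\le B\le2^J\tau$, we have pointwise

$$\mathcal E_{\pi,\theta}\le52\tau\Big(\sigma+1+\sum_{j=0}^J2^j\,\mathbf 1\{\mathcal E_{\pi,\theta}>52\tau(\sigma+2^j)\}\Big).$$

Integrating against $x\le\kappa H\mu$ gives at most $52\tau(16H+H+H)=936H\tau$. ∎

### B.3 Proof of Lemma 4.3

**Queries.** We have $B/\tau=O(d^{3/2}H)$. With high probability, drawing each pool pair costs $\tilde O(H)$ queries. The pool thus costs

$$\sum_{j=0}^J\tilde O(d^2|\mathcal A|H2^j)\cdot\tilde O(d^4H^24^{-j}+H)=\tilde O(d^6|\mathcal A|H^3).$$

The regression costs $\tilde O(dH^3/e^2+d^3H^2)+2n$. The final rollouts cost $\tilde O(|\mathcal C|\,H\,(1+dH^2/\eta^2))=\tilde O(dH^3/e^2+d^2H)$.

**A feasible critic.** We work on the event of Lemma 4.2. Fix $\pi\in\Pi$, and let

$$g=V^*(\nu)-V^\pi(\nu),\qquad G=Q^*-Q^\pi\ge0 .$$

Since $\omega(G)\le2g$, inequality (1) gives

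$$\|G\|_\infty\le2dg+4\tau. \tag{10}$$

Let $\alpha=\min\{1,\eta/\|G\|_\infty\}$. Choose $\theta'$ such that $\phi^\top\theta'$ is within $\varepsilon_b$ of $(1-\alpha)Q^*+\alpha Q^\pi$. Then $\|\theta'-w_0\|\le2\eta+\varepsilon_b$, so $\theta'\in\Theta$.

Both $Q^*$ and $Q^\pi$ satisfy $Q\ge r+\gamma PQ(\cdot,\pi)$. Hence $\mathcal E_{\pi,\theta'}\le2\varepsilon_b\le\ell$, and $\hat{\mathcal E}_{\pi,\theta'}\le12\ell$. So $\theta'$ is feasible, with enough slack for (5) to be solved in polynomial time. Moreover,

$$V_{\pi,\theta'}(\nu)\le V^*(\nu)-\alpha g+\tau. \tag{11}$$

**Some critic is large.** The allowed actions include the optimal ones. Theorem 3.1, applied with $c=r$, therefore provides $\pi^\circ$ with $x^{\pi^\circ}\le\kappa x^u$ and $V^{\pi^\circ}(\nu)\ge V^*(\nu)-16H\tau$. By (2),

$$V^{\pi^\circ}(\nu)-V_{\pi_t,\theta_t}(\nu)=x^{\pi^\circ}(\mathcal E_{\pi_t,\theta_t})+\sum_zx^{\pi^\circ}(z)\,(\phi(z)-\phi(s,\pi_t))^\top\theta_t .$$

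At each state, the payoffs of the allowed actions in (6) lie in an interval of length $B$. Exponential weights then has regret at most $B\sqrt{T\ln|\mathcal A|/2}\le T\tau$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Averaging over $t$ and using Lemma 4.2 gives

$$\max_tV_{\pi_t,\theta_t}(\nu)\ge V^*(\nu)-953H\tau. \tag{12}$$

**Combining.** Take $\pi=\hat\pi$. Up to the optimization error $\tau$, $\hat J(\hat\pi,\theta')$ is at least $\max_t\hat J(\pi_t,\theta_t)$. Together with (11), (12) and Lemma 4.1, this gives

$$\alpha g\le953H\tau+4\tau\le e .$$

If $\alpha<1$, then (10) would give $\eta=\alpha\|G\|_\infty\le2de+4\tau<\eta$, a contradiction. So $\alpha=1$, $g\le e$ and $\|G\|_\infty\le\eta/8$.

Because $\hat\pi$ uses only allowed actions, $\|V^*-V^{\hat\pi}\|_\infty\le4\eta+\|G\|_\infty\le5\eta$. Finally, when the rollouts are accurate, (1) gives

$$\|\phi^\top\hat w-Q^*\|_\infty\le\eta/8+2\tau+\eta/8\le\eta/2 .\qquad∎$$

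## C Proofs for Section 5

We divide $\delta$ among the logarithmically many epochs, probes and evaluations. In the strict procedure, call $i$ receives failure probability $\delta/(i+1)^2$.

### C.1 Proof of Theorem 5.1

If $H<1000\sqrt dH\varepsilon_b$, then $F>H$ and the error bound is trivial.

Otherwise, the first epoch is valid. By Lemma 4.3, the epochs remain valid as long as $e\ge1000\sqrt dH\varepsilon_b$. The last valid epoch therefore has

$$e\le\max\{\varepsilon/4,\ 2000\sqrt dH\varepsilon_b\}.$$

Since $\rho\le2\nu$, its output loses at most $2e\le\varepsilon/2+F$ at $\rho$. The final selection loses at most another $\varepsilon/2$ and costs $\tilde O(H^3/\varepsilon^2)$ queries. Summing Lemma 4.3 over the epochs gives the query bound. Each epoch solves polynomially many convex programs of polynomial size. ∎

### C.2 Proof of Corollary 5.2

Changing $\lambda$ by $e/(2H)$ changes every value by at most $e/2$. So the policy $\bar\pi$ returned by a successful search is $(2e+F)$-optimal for $r_\lambda$, with $\lambda<1$. Also $V_c^{\bar\pi}(\rho)\ge b'-e$, and $V_c^{\bar\pi}(\rho)\le b'+e$ unless $\lambda=0$. Hence, for every policy $\pi$,

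$$(1-\lambda)\big(V_r^\pi(\rho)-V_r^{\bar\pi}(\rho)\big)\le2e+F+\lambda\big(b'+e-V_c^\pi(\rho)\big). \tag{13}$$

Furthermore, $\hat C_1\ge b+\zeta-F-2e$.

**(a)** Here $e=\varepsilon/5$, $F\le e$ and $b'=b-4e$. So the search succeeds and $\mathtt{CV}\le5e$. Taking $\pi=\pi^*$ in (13) gives $(1-\lambda)\mathtt{OG}\le3e(1-\lambda)$, so $\mathtt{OG}\le3e$.

**(b)** Here $b'=b+e$, so every successful search has $\mathtt{CV}=0$. Apply (13) to $\pi^*$ and to a maximizer of $V_c^\pi(\rho)$. Using $\zeta\le H$, we get

$$(1-\lambda)\mathtt{OG}\le4e+F,\qquad\zeta-F-4e\le2H(1-\lambda). \tag{14}$$

At termination, $4e\le(1-\lambda)\varepsilon\le(1-\lambda)H$. The second inequality in (14) then gives $1-\lambda\ge\zeta/(6H)$, and the first gives $\mathtt{OG}\le\varepsilon+6HF/\zeta$.

Now suppose $e\le\varepsilon\zeta/(32H)$. Then the search succeeds, and (14) gives $1-\lambda\ge\zeta/(8H)$, so the stopping test passes. Every call therefore has $e\ge\varepsilon\zeta/(64H)$. Theorem 5.1 gives the query bound. ∎

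## D Proof of Theorem 6.1

**A constraint gadget.** Take an MDP, a number $v\in[H/2,H]$ and $\zeta\le H/8$. Add a start state with two actions and zero rewards.

- The first action leads to an absorbing state with $r=1$ and constraint value $v-2\zeta/\gamma\ge0$.
- The second enters the given MDP, where $r=0$ and $c$ is the original reward.

Set $b=\gamma v-\zeta$. This construction needs three extra one-hot features.

Suppose a policy takes the first action with probability $q$, and earns value $v'$ inside the given MDP. Then

$$V_r=q\gamma H,\qquad V_c-b=\zeta(1-2q)+(1-q)\gamma(v'-v). \tag{15}$$

**(a)** Take $n=\lfloor(d-3)/2\rfloor$ states with reward $1$, one-hot features and a uniform start. Add an absorbing state with zero reward and zero features. Let $\beta=48\varepsilon/H^2\le1/(4H)$.

For a hidden $y\in\{\pm1\}^n$, action $a\in\{\pm1\}$ stays at state $i$ with probability $\gamma+\beta ay_i$, and is otherwise absorbed. The optimal value $V^*\ge H/2$ does not depend on $y$. A wrong action has gap $2\gamma\beta V^*\ge\beta H/2$.

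The actions a policy takes while it remains at $i$ can be generated without knowing $y$. Let $p=\gamma(\gamma-\beta)\ge1-3/H$. Let $\hat y_i$ be the action at a random time $t$, drawn with probability $(1-p)p^t$. The discounted probability of surviving $t$ steps is at least $p^t$, so the loss from $i$ is at least

$$\frac{\beta H}{2(1-p)}\Pr(\hat y_i\ne y_i)\ge8\varepsilon\Pr(\hat y_i\ne y_i).$$

A planner that succeeds with probability $7/8$ thus gets an expected fraction at most $1/4$ of the signs wrong.

By Assouad's lemma and Pinsker's inequality, the average KL divergence between the transcripts of neighboring $y$ is then at least $1/2$. Each query at state $i$ contributes at most $16\beta^2H$ to the divergence for coordinate $i$, and nothing to the others. So the planner needs $n/(32\beta^2H)=\Omega(dH^3/\varepsilon^2)$ queries.

For strict feasibility, build this family for accuracy $\varepsilon'=16\zeta\varepsilon/H\le H/192$, and apply the gadget with $v=V^*$. The Slater constant is $\zeta$ and the optimal reward is $\gamma H/2$. By (15), $\mathtt{CV}=0$ and $\mathtt{OG}\le\varepsilon$ imply

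$$0\le1-2q\le\frac{2\varepsilon}{\gamma H},\qquad V^*-v'\le\frac{4\zeta\varepsilon}{\gamma^2H}\le\varepsilon'.$$

The first bound now applies with $\varepsilon'$ in place of $\varepsilon$.

**(b)** Take a binary tree with $k$ levels of states, whose last level returns to the root. Every reward is $1/2$, except that one hidden last-level pair pays $1/2+\beta$. Choose $\beta$ so that

$$\frac{\beta\gamma^{k-1}}{1-\gamma^k}=F_k .$$

The optimal value is then $H/2+F_k$. Since $k\le H$, we have $\beta\le3kF_k/H=\sqrt d\,\varepsilon_b/(3k^{3/2})\le1/2$.

The feature of a pair consists of the indicator of its level and a unit vector in $\mathbb R^{d-k-3}$. By Hoeffding's inequality for random sign vectors, these unit vectors can be chosen with pairwise inner products at most $3\sqrt{k/d}$ in absolute value.

Every $Q^\pi$ is a function of the level, plus terms in $[0,\beta]$ at the $k$ pairs on the hidden path. Represent each such term by the corresponding multiple of that pair's unit vector. The error is at most $3k\beta\sqrt{k/d}\le\varepsilon_b$, so Assumption 2.1 holds.

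Draw the hidden pair uniformly, and couple the run with a run on the tree that has no hidden pair. The two runs agree with probability at least $15/16$. The output of the second run gains $2^{-k}F_k$ over $H/2$ on average. By Markov's inequality, it gains at least $F_k/2$ with probability at most $1/8$. Averaging over the hidden pair proves (b).

**(c)** Apply the gadget with $v=H/2$ to these trees. Without a hidden pair the features are exact. So, by (15), the planner returns a policy with

$$q\le\frac12+\frac{F_k}{24\zeta}\le\frac12+\frac{\gamma F_k}{12\zeta}$$

with probability $7/8$.

With a hidden pair, the Slater constant is $\zeta+\gamma F_k\in[\zeta,2\zeta]$. The optimal policy uses

$$q^*=\frac{\zeta+\gamma F_k}{2\zeta+\gamma F_k}\ge\frac12+\frac{\gamma F_k}{6\zeta}.$$

By the coupling in (b), for some hidden pair and with probability at least $3/4$,

$$\mathtt{OG}=\gamma H(q^*-q)\ge\frac{HF_k}{48\zeta}.\qquad∎$$
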